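\documentclass[preprint,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{corollary}[theorem]{\indent Corollary}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Nf}{N_{\mathrm{fix}}}
\newcommand{\Nt}{N_{\mathrm{tr}}}

\begin{document}

\title{Approximation Rates of Multi-photon Quantum Neural Networks beyond the Photon Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A multi-photon quantum neural network (MPQNN) sends $n$ identical photons through an $m$-mode interferometer that encodes the input $L$ times. Its error on $K$-times continuously differentiable periodic functions is known to be $O(N^{-K})$, with $N=L\min\{n,m-1\}$ for a fixed observable and $N$ of order $\min\{nL,m(n+L)\}$ for a trainable one. We improve both orders and prove lower bounds. For a fixed observable and $m\ge3$, we obtain $N=\min\{nL,mL\ln m+m\ln n\}$. The polynomial gain from photons therefore lasts until $n$ is of order $m\ln m$, and the error tends to zero with $n$ even when $m$ and $L$ stay fixed. For a trainable observable, we obtain $N=\min\{nL,D+mL\ln m\}$, where $D=\binom{n+m-1}{m-1}$ is the dimension of the Fock space. The constants depend only on $K$. Both rates are optimal whenever $n$ is polynomial in $m$ or $L$ is bounded, and the second is also optimal whenever $mL\ln(n+1)=O(D)$. In all other cases, $N$ is optimal up to a factor $O(\ln n)$. With two modes, the optimal error has order $L^{-K}$ for every photon number.
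\end{abstract}

\maketitle

\section{Introduction}

Quantum neural networks that encode their input repeatedly are universal approximators \cite{PerezSalinas2020,Schuld2021,Yu2022}. Their outputs are trigonometric polynomials, so Jackson's inequality gives an error bound once one knows which trigonometric polynomials a circuit can produce \cite{Neufeld2025}.

In linear optics, the photon number is a further resource. Gan, Leykam and Angelakis \cite{Gan2022} showed that the frequency spectrum grows with the number of photons. They also observed that a photon-number-resolving observable has as many parameters as the Fock space has dimensions. A parameter count, however, is only a necessary condition for expressing a function class.

Xiao, Shi, Wang, Lao and Wu \cite{Xiao2026} proved approximation rates for multi-photon quantum neural networks (MPQNNs) with $n$ photons, $m$ modes and $L$ layers. They bound the error on a target $f$ by $C_K\|f^{(K)}\|_\infty N^{-K}$, where
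\begin{equation}\label{eq:old}
N=L\min\{n,m-2\}\quad\text{or}\quad
N=\min\Big\{nL,\max\Big\{(m-2)L,\,n\Big\lfloor\frac{m-1}{2}\Big\rfloor\Big\}\Big\}
\end{equation}
for a fixed or a trainable observable, respectively. From the first bound and a dimension count, they conclude that photons beyond a threshold linear in $m$ do not help a fixed observable. Senge \cite[Sec.~10.30.53]{Senge2026} reports that $m-2$ can be replaced by $m-1$ in that bound. To our knowledge, these are the best rates available. They all come from an inclusion of the trigonometric polynomials of degree at most $N$ in the hypothesis space. For a fixed observable, such an inclusion is impossible when $N>(m-1)L+\lfloor(m-1)/2\rfloor$ \cite[App.~B]{Xiao2026}.

Here we show that neither rate in Eq.~\eqref{eq:old} has the optimal order. Sections~\ref{sec:model} and~\ref{sec:space} recall the model and its hypothesis space. In Sec.~\ref{sec:fixed}, we pass the dimension barrier for a fixed observable by storing about $\ln m$ bits in each circuit parameter. In Sec.~\ref{sec:trainable}, we show that a trainable observable can use a constant fraction of the whole Fock space, up to the spectral limit $nL$. Section~\ref{sec:limits} gives lower bounds and identifies the regimes in which they match our rates. It also treats partially trainable observables, about which Ref.~\cite{Xiao2026} asked. The proofs are in the appendices.

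\section{Model of MPQNNs}
\label{sec:model}

We use the model of Ref.~\cite{Xiao2026} without change. Let $n,L\ge1$ and $m\ge2$. The interferometer has the matrix
\begin{equation}
U(x)=U_LS(x)\cdots U_1S(x)U_0,\qquad S(x)=\mathrm{diag}(e^{ix},1,\dots,1),
\end{equation}
where $x\in\R$ is the input and $U_0,\dots,U_L$ are trainable $m\times m$ unitaries. All $n$ photons enter the first mode. The detectors return a pattern $\bm t=(t_1,\dots,t_m)$ of nonnegative integers with sum $n$. There are
\begin{equation}
D=\binom{n+m-1}{m-1}
\end{equation}
patterns, and the observable assigns a real weight $o_{\bm t}$ to each. With $y_j(x)=|U(x)_{j1}|^2$, the output is the expectation value
\begin{equation}\label{eq:output}
h(x)=\sum_{\bm t}o_{\bm t}\,\frac{n!}{t_1!\cdots t_m!}\prod_{j=1}^m y_j(x)^{t_j}.
\end{equation}

Throughout, $\|\cdot\|$ is the supremum norm, $K\ge1$ is an integer, and $C^K_{2\pi}$ is the space of real $2\pi$-periodic functions with $K$ continuous derivatives. The positive constants $c,C$ are absolute, while $c_K,C_K$ depend only on $K$. Their values may change from line to line.

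\section{Hypothesis Space of MPQNNs}
\label{sec:space}

Let $\cP_N$ be the $(2N+1)$-dimensional space of real trigonometric polynomials of degree at most $N$, and put
\begin{equation}
\Delta=\Big\{\bm y\in\cP_L^m:\ y_j\ge0,\ \sum_jy_j=1\Big\}.
\end{equation}
Let $\cR_n$ be the $D$-dimensional space of real polynomial functions of degree at most $n$ on the hyperplane $\sum_jy_j=1$.

\begin{proposition}[\cite{Xiao2026}, Theorem 1 and its proof]\label{prop:space}
As the unitaries vary, $(y_1,\dots,y_m)$ ranges over exactly $\Delta$. The output \eqref{eq:output} equals $g(\bm y(x))$, where $g$ depends only on the observable and ranges over exactly $\cR_n$.
\end{proposition}

For a linear subspace $\cG\subseteq\cR_n$ of allowed observables, define the hypothesis space and its worst-case error by
\begin{equation}
\cH_\cG=\{g(\bm y):g\in\cG,\ \bm y\in\Delta\},\qquad
E_K(\cG)=\sup_{\substack{f\in C^K_{2\pi}\\ \|f^{(K)}\|\le1}}\ \inf_{h\in\cH_\cG}\|f-h\|.
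\end{equation}
The two cases of Ref.~\cite{Xiao2026} are the extremes. A fixed observable with a free output scale gives $\cH_g=\cH_{\R g}$, and a trainable observable gives $\cH=\cH_{\cR_n}$. Each $\cH_\cG$ lies in $\cP_{nL}$ and is closed under scalar multiplication. Hence $E_K(\cG)$ is the best constant in the inequality $\inf_h\|f-h\|\le E_K(\cG)\|f^{(K)}\|$.

It is convenient to remove the constraints defining $\Delta$. Fix $R>0$ and put
\begin{equation}\label{eq:free}
y_j=\frac1m+\frac{w_j}{m(m-1)R}\quad(j<m),\qquad y_m=1-\sum_{j<m}y_j.
\end{equation}
If $w_1,\dots,w_{m-1}\in\cP_L$ have norm at most $R$, then $\bm y\in\Delta$. This affine change of variables identifies $\cR_n$ with the polynomials $G(w_1,\dots,w_{m-1})$ of degree at most $n$. We may therefore design an observable as such a polynomial $G$, and circuits as any bounded family of \emph{signals} $\bm w\in\cP_L^{m-1}$. Unused signals are set to zero.

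\section{Expressivity of MPQNNs with Fixed Observable}
\label{sec:fixed}

A fixed observable is chosen before the target is known. The dimension count of Ref.~\cite{Xiao2026} limits the linear spaces that $\cH_g$ contains. Our first result shows that $\cH_g$ can nevertheless approximate much better than any of them.

\begin{theorem}\label{thm:fixed}
Let $m\ge3$. There is a $g\in\cR_n$, depending only on $n,m,L$, such that for every $K\ge1$ and every $f\in C^K_{2\pi}$,
\begin{equation}
\inf_{h\in\cH_g}\|f-h\|\le\frac{C_K\|f^{(K)}\|}{\Nf^K},\qquad
\Nf=\min\{nL,\ mL\ln m+m\ln n\}.
\end{equation}
\end{theorem}

Appendix~\ref{app:fixed} gives the proof. Some modes produce an approximation of degree about $mL$. The remaining error is cut into about $mL$ short pieces, and each piece is replaced by an entry of a codebook stored in the observable. Other modes carry the addresses of these entries. An address signal changes by only $O(1/m)$ along one piece, so it can select among a power of $m$ entries. This refines the resolution by a factor $\ln m$. Combining a coarse approximation with a codebook for the residual is an idea from Yarotsky's work on ReLU networks \cite{Yarotsky2017,Yarotsky2018}. The task here is to implement it with addresses in $\cP_L$ and a decoder of degree only $O(m\ln m)$.

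Since $\Nf\ge L\min\{n,m-1\}$, the theorem contains the rates of Refs.~\cite{Xiao2026,Senge2026}, up to the value of $C_K$. For $n\ge m\ln m$, it improves them by a factor of order at least $(\ln m)^K$. It also shows that the error tends to zero as $n\to\infty$, already for three modes and one layer. The saturation described in Ref.~\cite{Xiao2026} thus applies to the inclusion $\cP_N\subseteq\cH_g$, but not to the approximation error.

\section{Expressivity of MPQNNs with Trainable Observable}
\label{sec:trainable}

A trainable observable has $D$ parameters, whereas its contribution to Eq.~\eqref{eq:old} is only about $nm/2$. The next theorem replaces this contribution by $D$, with a constant that is uniform in the mode number.

\begin{theorem}\label{thm:trainable}
Let $m\ge3$. There are an integer $N\ge c\min\{nL,D\}$ and a single circuit $\bm y\in\Delta$ such that
\begin{equation}\label{eq:inclusion}
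\cP_N\subseteq\{g(\bm y):g\in\cR_n\}.
\end{equation}
Moreover, for every $K\ge1$ and every $f\in C^K_{2\pi}$,
\begin{equation}\label{eq:trainable}
\inf_{h\in\cH}\|f-h\|\le\frac{C_K\|f^{(K)}\|}{\Nt^K},\qquad
\Nt=\min\{nL,\ D+mL\ln m\}.
\end{equation}
\end{theorem}

Appendix~\ref{app:trainable} gives the proof. For a bounded number of modes, the circuit is explicit. Its signals are $\cos x$, $\sin x+\cos qx$, $\cos q^2x$, and so on, with $q=\lfloor n/m\rfloor$ and the frequencies capped at $L$. The second signal supplies both $\sin x$ and a new frequency, which is what gives the full exponent $m-1$ in $D\asymp n^{m-1}$. This construction loses a factor exponential in $m$. To remove the loss, we combine it with the maximal rank theorem for rational curves of Hirschowitz and of Ballico and Ellia \cite{Hirschowitz1981,BE1985,BE1987}.

Because $D\ge1+n(m-1)$, the degree $\Nt$ is never smaller than the one in Eq.~\eqref{eq:old}. The improvement can be polynomial. For $m=3$ and $L=n$, the error bound falls from $O(n^{-K})$ to $O(n^{-2K})$. The circuit in Eq.~\eqref{eq:inclusion} does not depend on the target, so the rate $\min\{nL,D\}^{-K}$ requires only a linear fit of the weights.

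\section{Limitations of MPQNNs}
\label{sec:limits}

To decide whether these rates can be improved, we need lower bounds on the error itself.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $P\ge1$. Every subspace $\cG\subseteq\cR_n$ of dimension at most $P$ satisfies
\begin{equation}\label{eq:lower}
E_K(\cG)\ge c_K\min\{nL,\ P+mL\ln(n+1)\}^{-K}.
\end{equation}
If $m=2$, then $c_KL^{-K}\le E_K(\cR_n)\le C_KL^{-K}$ for every $n$.
\end{theorem}

Appendix~\ref{app:lower} gives the proof. Lower bounds for polynomially parametrized families are classical; see Warren \cite{Warren1968}. We count monomials, in the spirit of Ref.~\cite{RBG2001}, so that the $P$ linear parameters incur no logarithm. The two-mode statement shows that the assumption $m\ge3$ in Theorems~\ref{thm:fixed} and~\ref{thm:trainable} is necessary.

Our bounds also cover observables whose weights depend linearly on $P$ trainable parameters. Write $E_K^*(P)=\inf_{\dim\cG\le P}E_K(\cG)$. Then $P=1$ is the fixed case and $P=D$ is the trainable case.

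\begin{corollary}\label{cor:sharp}
For $m\ge3$ and $1\le P\le D$,
\begin{equation}\label{eq:partial}
E_K^*(P)\le C_K\min\{nL,\ P+mL\ln m+m\ln n\}^{-K}.
\end{equation}
Let $A\ge1$, and suppose that $n\le m^A$, or $L\le A$, or $mL\ln(n+1)\le AP$. Then
\begin{equation}
E_K^*(P)\asymp\min\{nL,\ P+mL\ln(n+1)\}^{-K},
\end{equation}
with constants depending only on $K$ and $A$.
\end{corollary}

In particular, a fixed observable attains the order $(nL)^{-K}$ if and only if $n=O(m\ln m)$. Table~\ref{tab:rates} lists three regimes in which the new rates are optimal. Outside the cases of Corollary~\ref{cor:sharp}, we have not determined the exact order. There the degrees in Eqs.~\eqref{eq:lower} and~\eqref{eq:partial} differ by a factor at most $2\min\{L,\ln n/\ln m\}$.

\begin{table}[ht]
\caption{\label{tab:rates}Order of $N$ in the error bound $N^{-K}$, for $m\ge3$. Implied constants may depend on the quantities held fixed.}
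\begin{ruledtabular}
\begin{tabular}{llcc}
Observable & Regime & Refs.~\cite{Xiao2026,Senge2026} & This work (optimal)\\
\hline
Fixed & $m\ln m\le n\le m^A$, $A$ fixed & $mL$ & $mL\ln m$\\
Fixed & $n\to\infty$, $m$ and $L$ fixed & $1$ & $\ln n$\\
Trainable & $n\le L\le n^{m-2}$, $m$ fixed & $L$ & $nL$
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Conclusion}

We have improved the approximation rates of MPQNNs for both kinds of observable. For a fixed observable, the polynomial gain from photons ends at $n\asymp m\ln m$, and a logarithmic gain persists afterwards. For a trainable observable, the relevant size is the dimension of the Fock space. Matching lower bounds hold, in particular, at every depth when the photon number is polynomial in the mode number.

Two questions remain. The first is the logarithmic gap for deep circuits with superpolynomially many photons. For a fixed observable and a constant $m\ge3$, our bounds place the optimal degree between the orders $L+\ln n$ and $L\ln(n+1)$. The second concerns measurement cost. As in Ref.~\cite{Xiao2026}, outputs are exact expectation values and weights are unrestricted. Our weights can be very large, and we make no claim about the number of shots or the difficulty of training.

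\appendix

\section{Proof of Theorem \ref{thm:fixed}}
\label{app:fixed}

We first collect the classical tools. Put
\[
B_K=\{f\in C^K_{2\pi}:\|f\|\le1,\ \|f^{(K)}\|\le1\}.
\]

\begin{proposition}[\cite{DeVoreLorentz1993,KT1959}]\label{prop:classical}
\leavevmode
\begin{enumerate}
\item[(a)] (Jackson) For $M\ge1$, every $f\in C^K_{2\pi}$ is within $C_KM^{-K}\|f^{(K)}\|$ of $\cP_M$.
\item[(b)] (de la Vall\'ee Poussin) For $M\ge1$, there is a convolution operator $V_M$ of norm at most $3$ that maps into $\cP_{2M}$ and fixes every element of $\cP_M$.
\item[(c)] (Bernstein) If $f\in\cP_M$, then $\|f'\|\le M\|f\|$.
\item[(d)] (Kolmogorov--Tikhomirov) There are constants $A_K>0$ such that, for $0<\epsilon\le1$, the set $B_K$ contains an $\epsilon$-net of size at most $\exp(A_K\epsilon^{-1/K})$.
\end{enumerate}
\end{proposition}

Since $V_M$ commutes with differentiation, (a) and (b) give
\begin{equation}\label{eq:vp}
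\|(f-V_Mf)^{(i)}\|\le C_KM^{i-K}\|f^{(K)}\|,\qquad0\le i\le K.
\end{equation}
We write $T_i$ for the Chebyshev polynomials, which satisfy $|T_i|\le1$ and $|T_i'|\le i^2$ on $[-1,1]$. Every element of $\cP_M$ has the form $F_0(\cos x)+\sin x\,F_1(\cos x)$ with $\deg F_0\le M$ and $\deg F_1<M$. We also fix a smooth function $\chi$, supported in $(-\pi,\pi)$ and equal to $1$ on $[-3\pi/4,3\pi/4]$.

The following division identity is a variant of the one used in Lemma~6 of Ref.~\cite{Xiao2026}.

\begin{lemma}\label{lem:division}
If $\phi$ is a real trigonometric polynomial of exact degree $b\ge1$, then $\sum_{i=0}^{q-1}\phi^i\cP_b=\cP_{qb}$ for every $q\ge1$.
\end{lemma}

\begin{proof}
Degrees add under multiplication, so $\phi\cP_a\cap\cP_b=\R\phi$ for every $a\ge0$. Thus $\phi\cP_a+\cP_b$ has dimension $2(a+b)+1$ and equals $\cP_{a+b}$. Induction on $q$ finishes the proof.
\end{proof}

Next we build one codebook that serves every smoothness order.

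\begin{lemma}\label{lem:codebook}
For every integer $Q\ge2$, there are $\gamma_1,\dots,\gamma_Q\in\cP_{2\lceil\ln Q\rceil}$ with $\|\gamma_a\|\le3$ such that
\[
\min_a\|f-\gamma_a\|\le C_K(\ln Q)^{-K}
\]
for all $K\ge1$ and all $f\in B_K$.
\end{lemma}

\begin{proof}
Call $K$ admissible if $Q\ge4^K$ and $\ln Q\ge2A_K$. For each admissible $K$, take a net in $B_K$ of radius $(2A_K/\ln Q)^K$ and size at most $\sqrt Q\le2^{-K}Q$. These nets have at most $Q$ elements altogether. Apply $V_{\lceil\ln Q\rceil}$ to each element and fill the list with zeros. For admissible $K$, the claim follows from Eq.~\eqref{eq:vp}. For any other $K$, the number $\ln Q$ is bounded in terms of $K$, and $\|f-\gamma_1\|\le4$ suffices.
\end{proof}

The main construction gains the factor $\ln m$.

\begin{lemma}\label{lem:windows}
Let $s\ge1$ be an integer and $d=16^s$. If $m\ge4d$ and $n\ge10sd$, then there is a $g\in\cR_n$ with $E_K(\R g)\le C_K(sdL)^{-K}$ for all $K$.
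\end{lemma}

\begin{proof}
Put $Q=2^s$, so that $d=Q^4$, and take the codebook of Lemma~\ref{lem:codebook}.

\emph{A partition of unity.} The kernel
\[
\kappa(t)=\left(\frac{\sin(dt/2)}{d\sin(t/2)}\right)^{16s}
\]
belongs to $\cP_{8sd}$ and satisfies $0\le\kappa\le\kappa(0)=1$. Bernstein's inequality gives $\kappa(t)\ge1-8sd|t|$, so $\int_{-\pi}^\pi\kappa\ge1/(8sd)$. For $2\pi/d\le|t|\le\pi$, we have $d|\sin(t/2)|\ge2$, so $\kappa(t)\le2^{-16s}=d^{-4}$. For $0\le j<d$, put $t_j=2\pi j/d$ and
\[
\psi_j(t)=\int_{t_j-\pi/d}^{t_j+\pi/d}\kappa(t-u)\,du\Big/\int_{-\pi}^\pi\kappa(u)\,du.
\]
The functions $\psi_j\in\cP_{8sd}$ are nonnegative and sum to $1$. Call $j$ \emph{near} $t$ if $t-t_j$ is within $3\pi/d$ of $2\pi\mathbb Z$, and \emph{far} otherwise. Then
\begin{equation}\label{eq:tail}
\sum_{j\text{ far}}\psi_j(t)\le2\pi d^{-4}\cdot8sd\le\frac1d.
\end{equation}

\emph{The observable.} Let $\xi_a=\cos((2a-1)\pi/(2Q))$ for $1\le a\le Q$. The Lagrange polynomials of these Chebyshev nodes are
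\[
\ell_a(\xi)=\frac1Q\Big(1+2\sum_{i=1}^{Q-1}T_i(\xi_a)T_i(\xi)\Big).
\]
On $[-1,1]$ they satisfy $|\ell_a|\le2$ and $|\ell_a'|\le Q^2$. Since $4$ divides $d$ and $\lceil\ln Q\rceil\le s$, there are polynomials $R_{j,a}$ of degree at most $9sd$ with
\[
R_{j,a}(\cos t,\sin t)=\psi_j(t)\,\gamma_a\big(d(t-t_j)/4\big).
\]
In the $3d+3\le m-1$ variables $X,Y,\beta,b_0,\dots,b_{2d-1},v_0,\dots,v_{d-1}$, define
\begin{equation}\label{eq:G}
G=\sum_{i=0}^{2d-1}b_iX^i+\beta\sum_{j=0}^{d-1}\sum_{a=1}^Q\ell_a(v_j)R_{j,a}(X,Y).
\end{equation}
Its degree is at most $Q+9sd\le n$. Let $g$ correspond to $G$ under Eq.~\eqref{eq:free} with $R=1$. The polynomial $G$ is linear and homogeneous in $(\beta,b_0,\dots,b_{2d-1})$. A common factor in these signals can therefore be moved into the output scale, and only $X,Y,v_j$ need to be bounded by $1$.

\emph{The signals.} Let $\|f^{(K)}\|\le1$, and put $M=dL$ and $r=f-V_Mf$. Take $X=\cos Lx$ and $Y=\sin Lx$. By Lemma~\ref{lem:division}, there are $b_i\in\cP_L$ for which the first sum in Eq.~\eqref{eq:G} equals $V_Mf$.

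For $l\in\mathbb Z$, put $x_{j,l}=(t_j+2\pi l)/L$ and
\[
r_{j,l}(\theta)=\beta^{-1}\chi(\theta)\,r(x_{j,l}+4\theta/M),\qquad|\theta|\le\pi,
\]
extended periodically. This function depends only on $j$ and on $l$ modulo $L$. By Eq.~\eqref{eq:vp} and the Leibniz rule, a constant signal $\beta=C_KM^{-K}$ can be chosen so that $\|r\|\le\beta$ and every $r_{j,l}$ lies in $B_K$. Choose addresses $a(j,l)$, $L$-periodic in $l$, with
\begin{equation}\label{eq:address}
\|r_{j,l}-\gamma_{a(j,l)}\|\le C_Ks^{-K}.
\end{equation}
Let $\Lambda(x)=[\sin(Lx/2)/(L\sin(x/2))]^2\in\cP_{L-1}$ and
\[
v_j(x)=\sum_{l=0}^{L-1}\xi_{a(j,l)}\Lambda(x-x_{j,l}).
\]
The $L$ translates of $\Lambda$ in this sum are nonnegative and add up to $1$. Each equals $1$ at its own center. Hence $v_j(x_{j,l})=\xi_{a(j,l)}$ and $\|v_j\|\le1$. Bernstein's inequality gives $\|v_j'\|\le L$.

\emph{The error.} Let $h\in\cH_g$ be the resulting function. Fix $x$, put $t=Lx$, and write
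\[
z_j=\sum_{a}\ell_a(v_j(x))\,\gamma_a\big(d(t-t_j)/4\big).
\]
Then
\[
h(x)-f(x)=\beta\sum_j\psi_j(t)\big(z_j-r(x)/\beta\big).
\]
For every $j$, we have $|z_j-r(x)/\beta|\le6Q+1$.

If $j$ is near $t$, choose $l$ with $|x-x_{j,l}|\le3\pi/M$ and put $\theta=M(x-x_{j,l})/4$. Then $|\theta|\le3\pi/4$, so $r_{j,l}(\theta)=r(x)/\beta$. Also, $\theta\equiv d(t-t_j)/4$ modulo $2\pi$, because $4$ divides $d$. Finally, $|v_j(x)-\xi_{a(j,l)}|\le3\pi/d$, which gives
\[
|z_j-\gamma_{a(j,l)}(\theta)|\le3Q\cdot Q^2\cdot\frac{3\pi}{d}=\frac{9\pi}{Q}.
\]
Together with Eqs.~\eqref{eq:tail} and~\eqref{eq:address}, these estimates yield
\[
|h(x)-f(x)|\le\beta\Big(C_Ks^{-K}+\frac{9\pi}{Q}+\frac{6Q+1}{Q^4}\Big)\le C_K(sM)^{-K}.\qedhere
\]
\end{proof}

For very large photon numbers, we instead store a codebook for the whole target. The address is constant in $x$. One of its coordinates is the radius of a circle, which lets the construction work with three modes.

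\begin{lemma}\label{lem:circles}
If $m\ge3$ and $n\ge m^4$, then there is a $g\in\cR_n$ with $E_K(\R g)\le C_K(m\ln n)^{-K}$ for all $K$.
\end{lemma}

\begin{proof}
Put $p=\lfloor n/8\rfloor$. Let $I$ be the set of vectors $\bm a$ of $m-2$ nonnegative integers with sum at most $p$, and let $Q=|I|=\binom{p+m-2}{m-2}$. Since $n\ge m^4\ge81$,
\[
Q\ge\Big(1+\frac{p}{m-2}\Big)^{m-2}\ge\Big(\frac{n}{8m}\Big)^{m-2}\ge n^{(m-2)/4}.
\]
Thus $\frac1{12}m\ln n\le\ln Q\le p+m-2$. Index the codebook of Lemma~\ref{lem:codebook} by $I$. The polynomials
\[
\ell_{\bm a}(\bm\xi)=\binom{p-\sum_i\xi_i}{p-\sum_ia_i}\prod_i\binom{\xi_i}{a_i}
\]
have degree $p$ and satisfy $\ell_{\bm a}(\bm a')=\delta_{\bm a\bm a'}$ on $I$. Put $\omega(u)=\prod_{i=0}^p(u-i)$. Choose polynomials $R_{\bm a}$ of degree at most $2\lceil\ln Q\rceil$ with
\[
R_{\bm a}\big(\sqrt{1+a_1}\cos x,\sqrt{1+a_1}\sin x\big)=\gamma_{\bm a}(x)/\omega'(a_1).
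\]
With $\bm\xi=(w_1^2+w_2^2-1,w_3,\dots,w_{m-1})$, define
\[
F(\bm w)=\omega(\xi_1)\sum_{\bm a\in I}\ell_{\bm a}(\bm\xi)R_{\bm a}(w_1,w_2).
\]
Its degree is at most $2(p+1)+2p+2(p+m-2)\le3n/4+2m\le n$.

For $\bm a\in I$ and $|\tau|\le1/2$, consider the bounded family of signals
\[
\bm w^{\bm a,\tau}=\big(\sqrt{1+a_1+\tau}\cos x,\ \sqrt{1+a_1+\tau}\sin x,\ a_2,\dots,a_{m-2}\big)\in\cP_1^{m-1}.
\]
At $\tau=0$, the function $F(\bm w^{\bm a,\tau})$ vanishes and has $\tau$-derivative $\gamma_{\bm a}$. By Taylor's theorem, there is a number $\Gamma\ge1$, depending only on $n$ and $m$, with
\[
\|F(\bm w^{\bm a,\tau})-\tau\gamma_{\bm a}\|\le\Gamma\tau^2.
\]
Put $\eta=1/Q$ and $\delta=\eta^2/\Gamma$, and let $g$ correspond to $G=1+F/\delta$.

A periodic function of mean zero has norm at most $\pi$ times that of its derivative. After division by $\pi^K$, it therefore suffices to approximate $f=\mu+f_0$ with $\mu\in\R$ and $f_0\in B_K$. Choose $\gamma_{\bm a}$ closest to $f_0$. Choose $\alpha$ with $|\alpha|\ge\eta$ and $|\alpha-\mu|\le\eta$, and put $\tau=\delta/\alpha$. Then $|\tau|\le\eta/\Gamma\le1/2$, and
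\[
\alpha G(\bm w^{\bm a,\tau})=\alpha+F(\bm w^{\bm a,\tau})/\tau
\]
is within $2\eta$ of $\mu+\gamma_{\bm a}$. Its distance from $f$ is at most $2/Q+C_K(\ln Q)^{-K}\le C_K(m\ln n)^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
If $n\ge m^{4L}$, then $\Nf\le2m\ln n$, and Lemma~\ref{lem:circles} applies. Otherwise $\Nf\le5LB$, where $B=\min\{n,m\ln m\}$.

If $m<64$ or $n<160$, then $B\le C$. The polynomial $G=w_1$ gives $\cP_L\subseteq\cH_g$, and Jackson's inequality suffices.

In the remaining case, take the largest $s\ge1$ satisfying the hypotheses of Lemma~\ref{lem:windows}, and put $d=16^s$. By maximality, $m<64d$ or $n<160(s+1)d$. Either inequality gives $B\le Csd$, so Lemma~\ref{lem:windows} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:trainable}}
\label{app:trainable}

For a tuple $\bm w$ of functions, let $\cS_i(\bm w)$ be the real span of the monomials of degree exactly $i$ in its entries. Put $\cA_n(\bm w)=\sum_{i=0}^n\cS_i(\bm w)$. By Eq.~\eqref{eq:free}, the inclusion \eqref{eq:inclusion} amounts to finding $\bm w\in\cP_L^{m-1}$ with $\cP_N\subseteq\cA_n(\bm w)$. We begin with the explicit construction.

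\begin{lemma}\label{lem:tower}
Let $k\ge2$ and $q\ge1$, and put $b_j=\min\{L,q^{j-1}\}$. The signals
\[
w_1=\cos x,\qquad w_2=\sin x+\cos b_2x,\qquad w_j=\cos b_jx\quad(3\le j\le k)
\]
satisfy $\cP_{qb_k}\subseteq\cA_{(k+1)q}(w_1,\dots,w_k)$.
\end{lemma}

\begin{proof}
We have $\sin x=w_2-T_{b_2}(w_1)\in\cA_q$. Writing an element of $\cP_{b_2}$ as $F_0(\cos x)+\sin x\,F_1(\cos x)$ shows that $\cP_{b_2}\subseteq\cA_{2q}$. Suppose that $\cP_{b_j}\subseteq\cA_{jq}$ for some $2\le j\le k$. Since $w_j$ has exact degree $b_j$, Lemma~\ref{lem:division} gives
\[
\cP_{qb_j}=\sum_{i<q}w_j^i\cP_{b_j}\subseteq\cA_{(j+1)q}.
\]
As $b_{j+1}\le qb_j$, the claim follows by induction.
\end{proof}

For many modes, we use the following form of the maximal rank theorem. It is due to Hirschowitz for $r=3$ and to Ballico and Ellia for $r\ge4$. It is also the genus-zero case of Ref.~\cite[Theorem~1.2]{Larson2017}.

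\begin{proposition}[\cite{Hirschowitz1981,BE1985,BE1987}]\label{prop:maxrank}
Let $\delta\ge r\ge3$ and $i\ge1$ be integers. Take a general tuple of $r+1$ complex binary forms of degree $\delta$. Substitution of this tuple defines a linear map from the forms of degree $i$ in $r+1$ variables to the binary forms of degree $i\delta$. This map is injective or surjective. In particular, it is surjective if $\binom{i+r}{r}\ge i\delta+1$.
\end{proposition}

\begin{lemma}\label{lem:real}
Let $k\ge4$ and $1\le p\le n$. Put $s=\binom{p+k-1}{k-1}$ and $\lambda_0=\lfloor(s-1)/(2p)\rfloor$. Then $\lambda_0\ge1$ and $p\lambda_0\ge s/8$. For each integer $1\le\lambda\le\lambda_0$, there is a $\bm u\in\cP_\lambda^k$ with
\[
\cS_i(\bm u)=\cP_{i\lambda}\qquad\text{for all }p\le i\le n.
\]
\end{lemma}

\begin{proof}
The sequence $s_i=\binom{i+k-1}{k-1}$ is convex with $s_0=1$, so $(s_i-1)/i$ is nondecreasing and at least $k-1$. This gives $\lambda_0\ge1$, and hence $p\lambda_0\ge(s-1)/4\ge s/8$. It also gives $s_i\ge2i\lambda+1$ for $i\ge p$.

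Write trigonometric polynomials as Laurent polynomials in a variable $z$ on the unit circle. Multiplication by $z^\lambda$, followed by homogenization, identifies $\cP_\lambda\otimes\mathbb C$ with the binary forms of degree $2\lambda$. Fix $i\in[p,n]$. Some complex tuple $\bm u$ has degree-$i$ monomials spanning $\cP_{i\lambda}\otimes\mathbb C$. Indeed, if $2\lambda\ge k-1$, this is Proposition~\ref{prop:maxrank}. Otherwise we can take a tuple that spans $\cP_\lambda\otimes\mathbb C$.

Consequently, in the sine and cosine bases, some minor of size $2i\lambda+1$ of the substitution map is a nonzero polynomial in the coefficients of $\bm u$. The product of these minors over $p\le i\le n$ is nonzero at some real point. That point is the required tuple.
\end{proof}

Lemma~\ref{lem:real} uses only homogeneous polynomials in the signals. With $k=m-1$, it reaches the order $\binom{n+m-2}{m-2}$, which is smaller than $D$ by a factor $1+n/(m-1)$. We cannot take $k=m$, since the condition $\sum_jy_j=1$ is not generic. Instead we multiply most signals by a common factor $\phi$, so that different homogeneous degrees contribute different functions.

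\begin{lemma}\label{lem:cone}
Let $n\ge m\ge7$, $q=\lfloor n/m\rfloor$ and $L\ge2q^3$. Then $\cP_N\subseteq\cA_n(\bm w)$ for some $\bm w\in\cP_L^{m-1}$ and some $N\ge c\min\{nL,D\}$.
\end{lemma}

\begin{proof}
Put $b=q^3$, $k=m-3$ and $p=n-4q\ge3n/7$. Let $s$ and $\lambda_0$ be as in Lemma~\ref{lem:real}. Take the tuple $\bm u$ given by that lemma for
\[
\lambda=\min\{\lambda_0,\lfloor L/(2b)\rfloor\}\ge1.
\]
With $\phi(x)=\sin q^2x$, define
\[
w_1=\cos x,\qquad w_2=\sin x+\cos qx,\qquad w_{j+2}=\phi(x)u_j(bx)\quad(1\le j\le k).
\]
All degrees are at most $q^2+\lambda b\le2\lambda b\le L$. Lemma~\ref{lem:tower} gives $\cP_{q^2}\subseteq\cA_{3q}(w_1,w_2)$. Since $n-3q=p+q$, it follows that
\begin{equation}\label{eq:graded}
\phi^i\,F(bx)\,\cP_{q^2}\subseteq\cA_n(\bm w)\qquad\text{for }0\le i\le p+q,\ F\in\cS_i(\bm u).
\end{equation}

For $p\le i<p+q$, the space $\cS_i(\bm u)=\cP_{i\lambda}$ contains $\cos^lx$ for all $0\le l\le p\lambda$. Put $N=(p\lambda+1)b$. Two applications of Lemma~\ref{lem:division} give
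\begin{equation}\label{eq:multiples}
\cA_n(\bm w)\supseteq\phi^p\sum_{l=0}^{p\lambda}\cos^l(bx)\sum_{i=0}^{q-1}\phi^i\cP_{q^2}
=\phi^p\sum_{l=0}^{p\lambda}\cos^l(bx)\,\cP_b=\phi^p\cP_N.
\end{equation}

We now remove the factor $\phi^p$ using the lower degrees in Eq.~\eqref{eq:graded}. Let $Z$ be the set of the $2q^2$ zeros of $\phi$ modulo $2\pi$. They are simple, and they account for all zeros of $\phi$ as a Laurent polynomial. Thus a real trigonometric polynomial is divisible by $\phi^i$ exactly when it vanishes to order at least $i$ on $Z$. Let $X_i$ be the space of such elements of $\cP_{N+pq^2}$. Then $X_p=\phi^p\cP_N$, which lies in $\cA_n(\bm w)$ by Eq.~\eqref{eq:multiples}.

The $u_j$ have no common zero, since $1\in\cS_p(\bm u)$. Hence some $u_*\in\cS_1(\bm u)$ satisfies $u_*(bx)\ne0$ for all $x\in Z$. Let $0\le i<p$ and $f\in X_i$. By trigonometric interpolation, there is a $\rho\in\cP_{q^2}$ agreeing with $(f/\phi^i)/u_*(bx)^i$ on $Z$. The function
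\[
f_1=\phi^i\,u_*(bx)^i\rho
\]
lies in $\cA_n(\bm w)$ by Eq.~\eqref{eq:graded}. Its degree is at most $(i+1)q^2+i\lambda b\le N+pq^2$, and $f-f_1\in X_{i+1}$. Descending induction on $i$ yields $\cP_N\subseteq X_0\subseteq\cA_n(\bm w)$.

It remains to estimate $N$. By the choice of $\lambda$,
\[
N\ge p\lambda b\ge\min\{pL/4,\ sq^3/8\}.
\]
Since $p/n\ge1-4/m$,
\[
s=\prod_{j=1}^{m-4}\frac{p+j}{j}\ge\Big(1-\frac4m\Big)^{m-4}\binom{n+m-4}{m-4}\ge e^{-4}\binom{n+m-4}{m-4}.
\]
For $j\ge m-3\ge4m/7$, we have $1+n/j\le1+\frac74(q+1)\le5q$. Therefore
\[
D=\binom{n+m-4}{m-4}\prod_{j=m-3}^{m-1}\Big(1+\frac nj\Big)\le125e^4sq^3,
\]
and $N\ge c\min\{nL,D\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trainable}]
Suppose first that $3\le m\le6$. If $n<m$, then $D\le252$, and the signals $\cos x,\sin x$ give Eq.~\eqref{eq:inclusion} with $N=1$. If $n\ge m$, apply Lemma~\ref{lem:tower} with $k=m-1$ and $q=\lfloor n/m\rfloor$. Since $n+1\le12q$ and $D\le(n+1)^{m-1}$, we obtain
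\[
N=\min\{qL,q^{m-1}\}\ge12^{-5}\min\{nL,D\}.
\]

Now let $m\ge7$, and put $D'=\binom{n+m-2}{m-2}=D(m-1)/(n+m-1)$. Lemma~\ref{lem:real} with $k=m-1$, $p=n$ and $\lambda=\min\{L,\lambda_0\}$ gives $N\ge\min\{nL,D'/8\}$. This suffices if $nL\le D'$. It also suffices if $n<m$, because then $D'\ge D/2$. In the remaining case, $n\ge m$ and
\[
L>\frac{D'}n\ge\frac1n\binom{n+5}{5}\ge\frac{n^4}{120}\ge2\lfloor n/m\rfloor^3,
\]
so Lemma~\ref{lem:cone} applies. This proves Eq.~\eqref{eq:inclusion}.

Jackson's inequality now gives $E_K(\cR_n)\le C_K\min\{nL,D\}^{-K}$, while Theorem~\ref{thm:fixed} gives $E_K(\cR_n)\le C_K\Nf^{-K}$. Since $\Nt\le\min\{nL,D\}+\Nf$, the better of the two bounds proves Eq.~\eqref{eq:trainable}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

The first lemma bounds the number of signs that a polynomial family can fit with a margin.

\begin{lemma}\label{lem:rank}
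Let $z_1,\dots,z_N$ be real polynomials in $(\bm o,\bm\theta)\in\R^P\times\R^W$, of degree at most $1$ in $\bm o$ and at most $n$ in $\bm\theta$. Suppose that for every $\bm\sigma\in\{\pm1\}^N$, some parameter value satisfies $|z_i-\sigma_i|\le1/2$ for all $i$. Then
\begin{equation}\label{eq:rank}
N\le12\big(P\ln5+W\ln(4n+1)\big).
\end{equation}
\end{lemma}

\begin{proof}
Consider the polynomial map $\bm Z=\bigotimes_{i=1}^N(1,z_i)$ into $\R^{2^N}$. Let $\Pi$ be the orthogonal projection onto the span of its values. Each value is a combination of the coefficient vectors of $\bm Z$, so counting monomials gives
\[
\operatorname{rank}\Pi\le\binom{N+P}{P}\binom{nN+W}{W}\le e^{N/2}\,5^P(4n+1)^W.
\]
Here we used $\binom{a+b}{b}\le(1+\tau)^a(1+1/\tau)^b$, with $\tau=1/4$ and with $\tau=1/(4n)$.

The vectors $\bm e_{\bm\sigma}=2^{-N/2}\bigotimes_i(1,\sigma_i)$ form an orthonormal basis. At the parameter value belonging to $\bm\sigma$, the numbers $u_i=\sigma_iz_i$ lie in $[1/2,3/2]$. Hence
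\[
|\Pi\bm e_{\bm\sigma}|^2\ge\frac{\langle\bm Z,\bm e_{\bm\sigma}\rangle^2}{|\bm Z|^2}
=\prod_{i=1}^N\frac{(1+u_i)^2}{2(1+u_i^2)}\ge\Big(\frac9{10}\Big)^N.
\]
Summing over $\bm\sigma$ gives $\operatorname{rank}\Pi=\operatorname{tr}\Pi\ge(9/5)^N$. Since $\ln(9/5)-1/2>1/12$, Eq.~\eqref{eq:rank} follows.
\end{proof}

For two modes, there is a different obstruction. A closed path on a line covers every stretch equally often in both directions, so it cannot generate a long pattern with a preferred orientation. We measure orientation by counting a pattern minus its reverse, following the idea of Brooks's counting quasimorphisms \cite{Brooks1981}. Fix a smooth $2\pi$-periodic function $\varphi$ that, over one period, increases from $0$ to $3$, decreases to $1$, increases to $2$, and decreases to $0$.

\begin{lemma}\label{lem:two}
If $y\in\cP_L$, $G:\R\to\R$ is continuous, and $N>4L$ is an integer, then $\|\varphi(N\,\cdot)-G(y)\|\ge1/4$.
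\end{lemma}

\begin{proof}
Call $[a,b]$ a \emph{rise} of a continuous function $F$ if $F(a)<1/4$, $F(b)>11/4$, and $F(t)-F(t')<1/2$ whenever $a\le t\le t'\le b$. Call it a \emph{fall} if it becomes a rise when its direction is reversed. For a compact interval $I$, take the largest number of rises in $I$ with disjoint interiors, and subtract the corresponding number for falls. Denote the result by $\nu(F,I)$. Both counts are finite by uniform continuity. Cutting $I$ into two intervals $I'$ and $I''$ lowers each total by $0$ or $1$. Thus
\begin{equation}\label{eq:quasi}
|\nu(F,I)-\nu(F,I')-\nu(F,I'')|\le1.
\end{equation}

Suppose that $h=G(y)$ satisfies $\|\varphi(N\,\cdot)-h\|<1/4$. Then $y$ is not constant. Its critical points cut the circle into $J\le2L$ intervals $I_j=[x_{j-1},x_j]$, on each of which it is strictly monotone.

The $N$ intervals on which the target increases from $0$ to $3$ are rises of $h$. At least $N-J$ of them lie within a single $I_j$. On the other hand, $h$ has no fall. Along a fall, the target would go from above $5/2$ to below $1/2$. It would therefore pass through its increase from $1$ to $2$, along which $h$ gains more than $1/2$. It follows that $\sum_j\nu(h,I_j)\ge N-J$.

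Put $\Phi(u)=\nu(G,[\min y,u])$. An increasing change of variable preserves $\nu$, and a decreasing one changes its sign. By Eq.~\eqref{eq:quasi},
\[
\big|\nu(h,I_j)-\Phi(y(x_j))+\Phi(y(x_{j-1}))\big|\le1.
\]
The terms involving $\Phi$ cancel around the circle, so $\sum_j\nu(h,I_j)\le J$. Hence $N\le2J\le4L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The function $\cos((nL+1)x)$ has distance at least $1$ from $\cP_{nL}$, since a closer element would have $2nL+2$ sign changes on the circle. Therefore $E_K(\cG)\ge(2nL)^{-K}$.

Next, put $W=(m-1)(2L+1)$, and let $N$ be the least integer exceeding the right side of Eq.~\eqref{eq:rank}. Then $N\le C(P+mL\ln(n+1))$. Put $\delta=N^{-K}/\|\chi^{(K)}\|$. For an $N$-periodic sign sequence $\bm\sigma$, define
\[
f_{\bm\sigma}(x)=\delta\sum_{i\in\mathbb Z}\sigma_i\,\chi(Nx-2\pi i).
\]
The summands have disjoint supports, so $\|f_{\bm\sigma}^{(K)}\|\le1$ and $f_{\bm\sigma}(2\pi i/N)=\delta\sigma_i$.

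For $h=g(\bm y)\in\cH_\cG$, the numbers $z_i=h(2\pi i/N)/\delta$ are linear in the coordinates of $g\in\cG$. They are polynomials of degree at most $n$ in the $W$ real Fourier coefficients of $y_1,\dots,y_{m-1}$. If $E_K(\cG)<\delta/2$, they would satisfy the hypothesis of Lemma~\ref{lem:rank}, contrary to the choice of $N$. Thus $E_K(\cG)\ge\delta/2$. The larger of the two lower bounds gives Eq.~\eqref{eq:lower}.

For $m=2$, every output has the form $G(y_1)$. Lemma~\ref{lem:two} with $N=4L+1$ gives $E_K(\cR_n)\ge(4\|\varphi^{(K)}\|N^K)^{-1}$. The matching upper bound follows from $\cP_L\subseteq\cH$ and Jackson's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Theorem~\ref{thm:fixed} gives $E_K^*(P)\le C_K\Nf^{-K}$, which proves Eq.~\eqref{eq:partial} for $P\le2$. For $P\ge3$, take $N$ and $\bm y$ from Eq.~\eqref{eq:inclusion}, and put
\[
N'=\min\{N,\lfloor(P-1)/2\rfloor\}\ge c\min\{nL,P\}.
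\]
Choose $2N'+1\le P$ observables whose outputs on $\bm y$ form a basis of $\cP_{N'}$. Their span and Jackson's inequality give $E_K^*(P)\le C_K\min\{nL,P\}^{-K}$. The better of the two bounds proves Eq.~\eqref{eq:partial}.

Under any of the three additional assumptions,
\[
mL\ln(n+1)\le2A\,(P+mL\ln m+m\ln n).
\]
Hence Eqs.~\eqref{eq:lower} and~\eqref{eq:partial} match up to constants depending only on $K$ and $A$.
\end{proof}

\end{document}
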